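\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\T}{\mathcal T}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\plain}{\mathbf{Plain}}
\newcommand{\res}{\mathbf{Res}}
\newcommand{\net}{\mathbf{Net}}

\begin{document}

\title[Minimal number of channels of fully CNN]{On the Minimal Number of Channels for Uniform Approximation by Deep Fully Convolutional Neural Networks}
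\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many channels a deep fully convolutional network needs to approximate every continuous shift-equivariant mapping in the uniform norm. For inputs with $a$ channels and outputs with $b\le a$ channels, the least number that works for all image sizes is exactly $a+b$. At this width, kernels of size 2 suffice, both for ReLU networks and for residual networks with any non-affine Lipschitz activation. With one channel fewer, there is a target that no network approximates better than the zero mapping does. This holds at every depth, for every continuous activation, and even when the layers contain wide subnetworks, normalization or global self-attention. For $b>a$ we determine the least number to within two. In particular, the $L^p$ universality of equivariant networks that keep one number per pixel fails for $p=\infty$. The sharp lower bound uses Mahowald's $\eta_j$ family in the stable homotopy groups of spheres.
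\end{abstract}
\maketitle

\section{Introduction}

A fully convolutional neural network (FCNN) turns one image into another by applying the same local operations at every pixel. Such networks are standard tools for denoising, segmentation and depth estimation. Under periodic boundary conditions they are \emph{shift equivariant}: translating the input translates the output. Their size is described by the depth, the kernel size and the number of channels. A basic task of approximation theory is to find out how far depth can make up for the other two.

Li, Lin and Shen \cite{LLS} showed that depth goes very far when the error is measured in $L^p$ with $p<\infty$. Their networks have kernels of size 2 and pass a single number per pixel from layer to layer, yet they approximate all shift-equivariant mappings of scalar images. An $L^p$ guarantee, however, allows large errors on a set of images of small volume, and the images of interest may well lie in such a set. Guarantees for every input require the uniform norm. In that norm several sufficient channel numbers are known, but to our knowledge the least one has not been identified, even for mappings from colour images to colour images.

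In this paper we identify it whenever the output has at most as many channels as the input. Suppose that these numbers are $b$ and $a$, respectively. A simple design keeps a copy of the input in $a$ channels and assembles the output in $b$ further channels. One might hope to save channels by overwriting the input gradually, perhaps with a well-chosen activation function, larger kernels or attention. We prove that none of these saves a single channel.

In summary, our results are the following. First, $a+b$ channels and kernels of size 2 give uniform universal approximation for every image size. Second, for $b\le a$ this is sharp within a very large class of layers, even if the kernels cover a fixed fraction of the image. For example, mappings between $224\times224$ colour images require exactly six channels, for every kernel size from 2 to 13. Third, for $b>a$ the least number is $\max\{2a,b\}$, up to an error of at most two. Finally, the equivariant approximation theorem of \cite{LLS} does not extend to $p=\infty$.

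\section{Formulation and main results}

Pixels are indexed by the grid $\Gamma=\Z/n_1\times\dots\times\Z/n_d$, which has $N=n_1\cdots n_d$ elements. The space of images with $c$ channels is $\X_c=(\R^c)^\Gamma$. We write $[x]_p\in\R^c$ for the value of $x$ at the pixel $p$, and $x^1,\dots,x^c\in\X_1$ for its channels. The translations are $[\T_px]_{p'}=[x]_{p+p'}$, and a mapping is \emph{equivariant} if it commutes with all of them. We denote by $\|F\|_K$ the supremum over $x\in K$ of the largest absolute value of an entry of $F(x)$.

\begin{definition}[Uniform UAP]
A family of equivariant mappings $\X_a\to\X_b$ has the uniform universal approximation property (uniform UAP) if, for every continuous equivariant $F:\X_a\to\X_b$, compact $K\subset\X_a$ and $\varepsilon>0$, it contains a mapping $\Phi$ with $\|\Phi-F\|_K\le\varepsilon$.
\end{definition}

An \emph{affine convolution of size 2} is a mapping $A:\X_c\to\X_{c'}$ of the form
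\[
[Ax]_p=\beta+\sum_{o\in\{0,1\}^d}w_o[x]_{p+o},\qquad w_o\in\R^{c'\times c},\quad\beta\in\R^{c'}.
\]
Fix a non-affine Lipschitz function $\sigma:\R\to\R$. For a \emph{width} $C\ge\max\{a,b\}$, define two hypothesis spaces of mappings $\X_a\to\X_b$:
\begin{align*}
\plain_C&=\{A_D\circ\relu\circ A_{D-1}\circ\dots\circ\relu\circ A_1: D\ge1\},\\
\res_C&=\{\mathrm{pr}\circ(\id+v_D\,\sigma\circ A_D)\circ\dots\circ(\id+v_1\,\sigma\circ A_1)\circ\mathrm{pad}: D\ge1\}.
\end{align*}
The $A_i$ are affine convolutions of size 2. In $\plain_C$ they have at most $C$ output channels. In $\res_C$ they map $\X_C$ to $\X_1$ and $v_i\in\R^C$, so each block has a single neuron per pixel. The mapping $\mathrm{pad}$ appends $C-a$ zero channels, and $\mathrm{pr}$ keeps the last $b$ channels.

Our lower bounds apply to much more general layers.

\begin{definition}[Patchwise Layer]\label{def:layer}
A continuous equivariant mapping $L:\X_c\to\X_{c'}$ is a patchwise layer of size $k$ if there is a translate $Q$ of $\{0,\dots,k-1\}^d$ such that, for every image $x$ and all pixels $p,p'$,
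\[
[x]_{p+o}=[x]_{p'+o}\ \text{ for all }o\in Q\quad\Longrightarrow\quad[L(x)]_p=[L(x)]_{p'}.
\]
We write $\net_{C,k}$ for the set of finite compositions $\X_a\to\X_b$ of such layers in which every image, including the input and the output, has at most $C$ channels.
\end{definition}

\begin{remark}
The definition compares two pixels of the \emph{same} image, so it covers the following operations.
\begin{itemize}
\item[-] Any continuous function of the patch. This includes a convolution with any continuous activation, and a whole subnetwork with receptive field of side $k$ and arbitrarily many inner channels.
\item[-] Operations that also use shift-invariant statistics of the image. This includes instance and layer normalization, and global self-attention without positional encoding.
\end{itemize}
The width counts the numbers per pixel that are passed between layers. In particular, $\net_{C,k}$ contains $\plain_C$ and $\res_C$ for $k\ge2$.
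\end{remark}

Our main result is the following.

\begin{theorem}[Minimal Number of Channels]\label{thm:main}
Fix $d\ge1$ and $k\ge2$, and consider any one of the families $\plain_C$, $\res_C$ and $\net_{C,k}$. Let $C_{\min}$ be the least $C\ge\max\{a,b\}$ for which it has the uniform UAP on every $d$-dimensional grid.
\begin{enumerate}
\item If $b\le a$, then $C_{\min}=a+b$.
\item If $b>a$, then $\max\{2a,b\}\le C_{\min}\le\min\{a+b,\max\{2a+2,b\}\}$.
\end{enumerate}
\end{theorem}

It follows from two statements about a fixed grid.

\begin{theorem}[Sufficiency]\label{thm:upper}
Suppose that $C\ge a+b$, or that $C\ge\max\{2a+2,b\}$. Then $\plain_C$ and $\res_C$ have the uniform UAP on every grid.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $n_1=2h$ be even, put $P=N/2$, and let $K\subset\X_a$ be the set of images with entries in $[0,1]$. Suppose that
\begin{equation}\label{eq:A}
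C\Big(1+\frac kh\Big)\le a+\min\Big\{a,\frac b2\Big\},
\end{equation}
or that, for some power of two $q$ with $8\le q<aP$,
\begin{equation}\label{eq:B}
C\Big(1+\frac kh\Big)\le\frac{q-3}{P}+\min\{a,b\}.
\end{equation}
Then there is a continuous equivariant $F:\X_a\to\X_b$ such that
\[
\|F\|_K=1\qquad\text{and}\qquad\|\Phi-F\|_K\ge1\quad\text{for all }\Phi\in\net_{C,k}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorem~\ref{thm:upper}. It remains to show that $C_{\min}\ge c$, where $c=a+\min\{a,b\}\le2a$. For a power of two $q$, take the smallest grid $(\Z/2h)^d$ with $aP>q$. As $q\to\infty$ we have $h\to\infty$ and $(q-3)/P\to a$, so the right side of \eqref{eq:B} tends to $c$. Once $k\le h/(2a)$, we also have
\[
(c-1)\Big(1+\frac kh\Big)\le c-\frac1{2a}.
\]
Hence \eqref{eq:B} holds for all $C\le c-1$ when $q$ is large.
\end{proof}

The proof shows that the kernel may even grow with the image, up to a fraction $1/(4a)$ of its side. The bounds are also effective at practical sizes.

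\begin{corollary}
On the $224\times224$ grid, with $a=3$, $1\le b\le3$ and $2\le k\le13$, each of the three families has the uniform UAP if and only if $C\ge3+b$.
\end{corollary}

\begin{proof}
Here $h=112$ and $P=25088$. Take $q=65536<3P$. For $C\le b+2$ the left side of \eqref{eq:B} is at most $b+2+65/112<b+2.59$, and the right side exceeds $b+2.61$. Sufficiency is Theorem~\ref{thm:upper}.
\end{proof}

The spaces $\mathbf{eqCNN}_{r,\ell}$ and $\mathbf{eqresCNN}_{r,\ell}$ of \cite{LLS} are built from layers $x\mapsto\sum_{i=1}^r v_i\sigma(w_i*x+\beta_i)$ on $\X_1$, without and with a residual connection, where the kernels have size at most $\ell$. The $r$ channels are inner channels in our terminology, so these networks have width one. Condition \eqref{eq:A} with $a=b=C=1$ gives the next statement.

\begin{corollary}
Suppose that $n_1$ is even and that the kernels have side at most $n_1/4$. Then $\mathbf{eqCNN}_{r,\ell}$ and $\mathbf{eqresCNN}_{r,\ell}$ do not have the uniform UAP, even if $r$ is unbounded and all continuous activations are allowed.
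\end{corollary}

\begin{remark}
For an ordinary convolutional network that is to be used on images of all sizes, the lower bound does not depend on the padding. Regard $x\mapsto[F(x)]_0$ as a filter with a window of shape $n_1\times\dots\times n_d$. On a large image made of copies of some $x\in K$, the network agrees with its periodic version far from the border. By Theorem~\ref{thm:lower}, it cannot approximate this filter with error less than $1$.
\end{remark}

\subsection{Comparison with previous work}
With an unbounded number of channels, equivariant convolutional networks are universal \cite{Yarotsky,PV}. The theorem of \cite{LLS} bounds both the channels and the kernels, in $L^p$. For zero padding, Hwang and Kang \cite{HK} proved uniform universality with $a+b+2$ channels. Cai and Tai \cite{CT} recently characterized when zero-padded convolutional flows approximate all orientation-preserving diffeomorphisms. These works give no matching lower bound on the width in the uniform norm.

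Lower bounds have mostly been studied for fully connected networks $\R^a\to\R^b$. Hanin and Sellke \cite{HS} placed the minimal ReLU width between $a+1$ and $a+b$. Further lower bounds appear in \cite{Johnson,Park,Hwang,RCG}. Hwang \cite{Hwang} used a double cover of the circle for $a=b=2$, and Chu and Weinkove \cite{CW} developed this idea using immersions of real projective spaces. These bounds assume a monotone activation. For arbitrary activations, the lower bound in \cite{Cai,ZZY} is $\max\{a,b\}$.

A plain convolutional network acts on constant images as a fully connected network, so those bounds transfer to it. For instance, they give $C\ge a+1$ for ReLU. This transfer yields nothing beyond $\max\{a,b\}$ when the layers have inner channels, since one layer can then act almost arbitrarily on constant images. Theorem~\ref{thm:lower} uses the spatial structure instead. It needs no monotonicity, and it reaches $a+b$ for all $b\le a$.

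The main contribution is this lower bound. Theorem~\ref{thm:upper} adapts known ideas: the max-min strings of \cite{HS}, the flow approximation of \cite{LLS0}, the use of generic embeddings in \cite{Hwang}, and a dimension count as in \cite{DG}. On the topological side, our essential manifolds are a form of the stable coindex of Conner and Floyd \cite{CF}. Equivariant obstructions of a related kind occur in the study of maps that are approximable by embeddings \cite{AM}.

\subsection{The topological approach}
Let $\tau$ be the translation by half a period in the first direction, and call an image symmetric if $\tau$ fixes it. An equivariant layer sends symmetric images to symmetric images. So if the final output is asymmetric on a family of inputs, then the difference between the two halves of the image is nonzero on that family after every layer.

This difference has $CP$ entries. We show that a patchwise layer changes it only by a homotopy that avoids zero, provided that we allow $k$ extra rows of storage. The extra rows can be reused, so the depth never enters. It then remains to find inputs and a target for which every such homotopy needs about $(a+b)P$ dimensions.

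The Borsuk--Ulam theorem and general position give only about $(a+b/2)P$, which is \eqref{eq:A}. The loss comes from the twisting of the normal bundle of projective space. To remove it we replace projective space by a stably parallelizable manifold that satisfies almost the same Borsuk--Ulam theorem. Mahowald's theorem provides such manifolds in the dimensions $8,16,32,\dots$, and this gives \eqref{eq:B}.

\section{Sufficiency Results}

Call a mapping $\X_C\to\X_C$ \emph{elementary} if it has one of two forms:
\begin{enumerate}
\item[(E1)] $x\mapsto x+vA(x)$, where $v\in\R^C$ and $A:\X_C\to\X_1$ is an affine convolution of size 2;
\item[(E2)] $\relu$ on one channel and the identity on the others.
\end{enumerate}
Let $\Acal$ be the set of locally uniform limits of compositions of elementary mappings. It is closed under composition.

\begin{lemma}\label{lem:realize}
If $G\in\Acal$, then $\mathrm{pr}\circ G\circ\mathrm{pad}$ is a locally uniform limit of members of $\plain_C$, and also of members of $\res_C$.
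\end{lemma}

\begin{proof}
On a compact set, a channel passes unchanged through $\relu$ if we add a large constant before and subtract it afterwards. The subtraction can be absorbed into the next bias. Hence $\plain_C$ realizes every composition of elementary mappings exactly on any given compact set.

For $\res_C$ it suffices to approximate each elementary mapping by residual blocks. A block with zero kernel adds any constant vector. Since $\sigma$ is Lipschitz and not constant, $\sigma'(t_0)$ exists and is nonzero for some $t_0$. The mapping
\[
x\mapsto x+v\,\frac{\sigma(t_0+\theta A(x))-\sigma(t_0)}{\theta\sigma'(t_0)}
\]
is a composition of two blocks, and it tends to (E1) as $\theta\to0$.

For (E2) we work in one channel. Let $g(y)=\sum_iv_i\sigma(w_iy+\beta_i)$ be a finite sum. Composing the blocks $y\mapsto y+\theta v_i\sigma(w_iy+\beta_i)$ gives $y+\theta g(y)+O(\theta^2)$ locally uniformly. Iterating this step approximates the flow of $\dot y=g(y)$. As $\sigma$ is continuous and not a polynomial, such sums $g$ are dense in $C(\R)$ for locally uniform convergence \cite{Leshno}. By Gronwall's inequality we can therefore approximate the flow of $\dot y=\relu(-y)$. This flow tends to $\relu$ as time tends to infinity.
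\end{proof}

\begin{lemma}[Overwriting a Channel]\label{lem:overwrite}
For every continuous equivariant $\Psi:\X_{C-1}\to\X_1$, the mapping $(x,y)\mapsto(x,\Psi(x))$ belongs to $\Acal$. Any of the $C$ channels may play the role of $y$.
\end{lemma}

\begin{proof}
A mapping (E1) can translate one channel by a unit vector. By periodicity, compositions of these give every translation of that channel. It can also multiply $y$ by a scalar, or add to $y$ a constant or a multiple of another channel. Hence, for every affine $\ell:\X_{C-1}\to\R$, we can add $\ell(\T_px)$ to $[y]_p$ at all pixels $p$ and leave $x$ unchanged. Since $\max\{y,\ell\}=\ell+\relu(y-\ell)$, we can also replace $[y]_p$ by its maximum with $\ell(\T_px)$, and likewise by its minimum.

Put $\psi(x)=[\Psi(x)]_0$, so that $[\Psi(x)]_p=\psi(\T_px)$. Let $B'$ and $B$ be closed Euclidean balls about $0$, with $B$ strictly larger. Both are shift invariant, so it suffices to approximate $\psi$ on $B'$ at the pixel $0$. Given $\varepsilon>0$, choose $\kappa>0$ such that
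\[
|\psi(x)-\psi(z)|\le\varepsilon+\kappa|x-z|^2\qquad(x,z\in B).
\]
For $z\in B$ define the affine function $r_z(x)=\varepsilon+2\kappa\langle z,z-x\rangle$. Because $2\langle z,z-x\rangle=|x-z|^2+|z|^2-|x|^2$, we have
\begin{equation}\label{eq:interval}
\psi(x)\in[\psi(z)-r_z(x),\ \psi(z)+r_z(x)]\qquad\text{whenever }|x|\le|z|.
\end{equation}
The open sets $U_z=\{x:|x|<|z|,\ r_z(x)<2\varepsilon\}$ cover $B'$. Choose a finite subcover with $|z_1|\le\dots\le|z_l|$. Set $y=0$ and, for $z=z_1,\dots,z_l$ in this order, update
\[
[y]_0\leftarrow\max\big\{\psi(z)-r_z(x),\ \min\{\psi(z)+r_z(x),\ [y]_0\}\big\}.
\]
Let $x\in U_{z_i}$. After step $i$ we have $|[y]_0-\psi(x)|\le4\varepsilon$ by \eqref{eq:interval}. Each later step is the projection onto an interval containing $\psi(x)$, so it does not increase the error.
\end{proof}

The next lemma is needed only for the bound $\max\{2a+2,b\}$.

\begin{lemma}\label{lem:generic}
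Let $\Pcal$ be the space of equivariant polynomial mappings $\X_a\to\X_1$ of degree at most $D$, where $D\ge2N$. Let $0\le i\le a$ and $l>2a-i$. For almost every $(G_1,\dots,G_l)\in\Pcal^l$, the mapping $x\mapsto(x^1,\dots,x^i,G_1(x),\dots,G_l(x))$ is injective.
\end{lemma}

\begin{proof}
Let $x\ne x'$ have stabilizers $H,H'\subset\Gamma$, and write $\X_1^H$ for the images fixed by $H$. Put $\Lambda=\{(G(x),G(x')):G\in\Pcal\}$. Interpolating on the two orbits and averaging over $\Gamma$ shows that
\[
\Lambda=\begin{cases}\X_1^H\times\X_1^{H'}&\text{if the orbits differ},\\
\{(y,\T_py):y\in\X_1^H\}&\text{if }x'=\T_px,\ p\notin H.\end{cases}
\]
Let $\Lambda_0$ be the intersection of $\Lambda$ with the diagonal. In both cases $\dim\Lambda_0\le\frac12\dim\Lambda$. Thus $u=\dim\Lambda-\dim\Lambda_0$ satisfies $u\ge1$, $\dim\Lambda_0\le u$ and $\dim\Lambda\le2u$.

Only finitely many spaces $\Lambda$ occur. Fix one, and consider the semialgebraic set of pairs that give this $\Lambda$ and agree in the first $i$ channels. Every channel of such a pair lies in $\Lambda$, and the first $i$ lie in $\Lambda_0$. The set therefore has dimension at most $(2a-i)u$. For each pair, the tuples that fail to separate it form a subspace of codimension $lu>(2a-i)u$. The union of these subspaces is a semialgebraic set of positive codimension in $\Pcal^l$.
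\end{proof}

We will use the following extension principle twice. A continuous equivariant mapping on a closed invariant set of images extends to a continuous equivariant mapping on the whole space, with the same bound on its entries. Indeed, take an entrywise Tietze extension $\tilde F$ and form $N^{-1}\sum_p\T_{-p}\tilde F\T_p$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $C\ge a+b$, use Lemma~\ref{lem:overwrite} to overwrite the last $b$ channels by those of $F(x)$, one at a time. Then apply Lemma~\ref{lem:realize}.

Now let $C\ge\max\{2a+2,b\}$. We may assume that $K$ is shift invariant. By the Weierstrass theorem and averaging, there are equivariant polynomial mappings $G_1,\dots,G_C:\X_a\to\X_1$ whose last $b$ members approximate $F$ on $K$. For $1\le s\le a$ we have $C-s>2a-(s-1)$. By Lemma~\ref{lem:generic}, a small perturbation makes all the mappings
\[
x\mapsto(x^1,\dots,x^{s-1},G_{s+1}(x),\dots,G_C(x)),\qquad1\le s\le a,
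\]
injective. Starting from $\mathrm{pad}(x)$, we overwrite channel $s$ by $G_s(x)$ for $s=C,C-1,\dots,1$. At each step the other channels form an injective equivariant mapping $J$ of $x$; for $s>a$ they contain $x$ itself. Thus $G_s\circ J^{-1}$ is continuous and equivariant on the compact set $J(K)$. We extend it and apply Lemma~\ref{lem:overwrite}. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\section{Sharpness Results}

This section proves Theorem~\ref{thm:lower}. Let $n_1=2h$ and $\tau=\T_{(h,0,\dots,0)}$. The \emph{row} $x_{(i)}$ of an image consists of its values at the $R=n_2\cdots n_d$ pixels whose first coordinate is $i\in\Z/2h$. Then $P=hR$. Put
\[
\delta_i(x)=x_{(i)}-x_{(i+h)},\qquad\delta(x)=(\delta_0(x),\dots,\delta_{h-1}(x)).
\]
We have $\delta_{i+h}=-\delta_i$ and $\delta_i\circ\tau=-\delta_i$. Moreover, $\delta(x)=0$ if and only if $\tau x=x$. Finally, set
\[
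W=C(h+k)R=C(1+k/h)P.
\]
All maps below are continuous. Involutions of auxiliary spaces are written $t\mapsto-t$, and a map $f$ into a vector space is \emph{odd} if $f(-t)=-f(t)$.

\subsection{A homotopy invariant of patchwise layers}
Let $E$ be a space with an involution. Consider nowhere zero odd maps from $E$ to Euclidean spaces of dimension at most $W$, and regard them as maps to $\R^W$ by appending zeros. Write $f\sim g$ if, for some orthogonal matrix $O$, the maps $Of$ and $g$ are homotopic through nowhere zero odd maps $E\to\R^W$. This is an equivalence relation, and it has two evident properties.
\begin{itemize}
\item[-] Permuting the components or changing their signs preserves the class.
\item[-] If $f$ is nowhere zero, $g$ is any odd map, and $(f,g)$ has at most $W$ components, then $f\sim(f,g)$. The homotopy is $(f,\theta g)$, $0\le\theta\le1$.
\end{itemize}

\begin{proposition}\label{prop:sweep}
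Let $e:E\to\X_a$ satisfy $e(-t)=\tau e(t)$, and let $\Phi\in\net_{C,k}$. If $\delta\circ\Phi\circ e$ is nowhere zero, then so is $\delta\circ e$, and $\delta\circ e\sim\delta\circ\Phi\circ e$.
\end{proposition}

\begin{proof}
By backward induction over the layers, it suffices to treat one patchwise layer $L$ between spaces with at most $C$ channels. Let $o,\dots,o+k-1$ be the first coordinates of its window $Q$, and put
\[
A_i=\delta_{i+o}\circ e,\qquad B_i=\delta_i\circ L\circ e.
\]
These are odd maps with at most $CR$ components each. If $A_i,\dots,A_{i+k-1}$ vanish at a point, then every pixel in row $i$ has the same patch as its translate in row $i+h$. By Definition~\ref{def:layer}, $B_i$ then vanishes at that point.

We replace old rows by new rows one at a time. For $0\le i\le h$ define
\[
S_i=(B_0,\dots,B_{i-1},A_i,\dots,A_{h+k-2}).
\]
At a zero of $S_i$, all of $B_0,\dots,B_{h-1}$ would vanish. So $S_i$ is nowhere zero. For $i<h$, the maps $(S_i,B_i)$ and $(S_{i+1},A_i)$ consist of the same $h+k$ blocks, and so have at most $W$ components. Hence $S_i\sim S_{i+1}$.

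The map $S_h$ begins with $\delta\circ L\circ e$, so it is equivalent to it. The first $h$ blocks of $S_0$ are those of $\delta\circ e$, up to order and sign, and the remaining blocks repeat these up to sign. Thus $\delta\circ e$ is nowhere zero and equivalent to $S_0$.
\end{proof}

\subsection{Essential manifolds}
Let $M$ be a closed smooth manifold with a smooth free involution. Write $\overline M$ for the quotient and $\lambda=(M\times\R)/\pm$ for the associated line bundle over $\overline M$. The sum of $m$ copies of $\lambda$ is denoted by $m\lambda$. Let $I^m=[-1,1]^m$, and give $M\times I^m$ the involution $(t,y)\mapsto(-t,-y)$.

\begin{definition}[Essential Manifold]\label{def:essential}
We call $M$ $j$-essential if, for every $m\ge1$, every odd map $H:M\times I^m\to\R^m\times\R^j$ with $H(t,y)=(y,0)$ on $M\times\partial I^m$ has a zero.
\end{definition}

\begin{lemma}\label{lem:sphere}
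The sphere $S^j$ with the antipodal involution is $j$-essential.
\end{lemma}

\begin{proof}
Let $B^{j+1}$ be the unit ball. Extend $H$ by $(y,0)$ on $B^{j+1}\times\partial I^m$. We obtain an odd map from $\partial(B^{j+1}\times I^m)\cong S^{j+m}$ to $\R^{j+m}$. It has a zero by the Borsuk--Ulam theorem.
\end{proof}

For the sharp bound we quote two results from homotopy theory. We write $\pi^s_*$ for stable homotopy groups and use cohomology with coefficients in $\Z/2$. Recall that the Hopf map $\nu$ generates $\pi_3^s\cong\Z/24$. In the mapping cone of an odd multiple of $\nu$, the Steenrod square $\Sq^4$ sends the bottom class to the top class.

\begin{enumerate}
\item[(T1)] (Mahowald \cite{Mahowald}; see \cite[Section 2]{EZ} for this formulation.) Let $q\ge8$ be a power of two and $j=q-3$. There is an element of $\pi_{2j+4}(S^{j+1})$ whose Hopf invariant in $\pi_{2j+4}(S^{2j+1})\cong\pi_3^s$ is an odd multiple of $\nu$.
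\item[(T2)] (The James--Hopf maps \cite{Kuhn}; see also \cite[Section 1.5]{Ravenel}.) For $q,j\ge1$ there is a homomorphism $\pi_{q+j+1}(S^{j+1})\to\pi_q^s(\RP^j)$ whose composite with the collapse $\RP^j\to\RP^j/\RP^{j-1}=S^j$ is the stabilized Hopf invariant, up to sign.
\end{enumerate}

\begin{proposition}\label{prop:mahowald}
Let $q\ge8$ be a power of two. There is a $(q-3)$-essential manifold $M$ of dimension $q$ such that the tangent bundle of $\overline M$ is stably trivial.
\end{proposition}

\begin{proof}
Put $j=q-3$, so that $j\equiv5\pmod8$. A subscript $+$ denotes a disjoint base point.

\medskip\noindent\textbf{Step 1. The manifold.}
The group $\pi_q^s(\RP^j)$ is a summand of $\pi_q^s(\RP^j_+)$. By (T1) and (T2), there is a stable map $\alpha:S^q\to\RP^j_+$ whose composite with the collapse onto $S^j$ is an odd multiple of $\nu$. By the Pontryagin--Thom theorem, $\alpha$ is represented by a closed stably framed $q$-manifold $\overline M$ and a map $f:\overline M\to\RP^j$. In particular, $\alpha$ factors stably as
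\begin{equation}\label{eq:factor}
S^q\longrightarrow\overline M_+\xrightarrow{\ f\ }\RP^j_+.
\end{equation}
Let $M$ be the pullback under $f$ of the double cover $S^j\to\RP^j$.

\medskip\noindent\textbf{Step 2. A nonzero stable class.}
Let $\gamma$ be the tautological line bundle over $\RP^\infty$, and let $z:\RP^j_+\to\Th(j\gamma)$ be the zero section into the Thom space. We claim that $z\circ\alpha$ is stably nontrivial.

Otherwise $z$ extends to a stable map $g:Z\to\Th(j\gamma)$, where $Z$ is the mapping cone of $\alpha$. The only cell of $Z$ above dimension $j$ has dimension $j+4$, so $H^{j+2}(Z)=0$. The collapse gives a map from $Z$ to the mapping cone of an odd multiple of $\nu$, and this map induces isomorphisms on $H^j$ and $H^{j+4}$. Therefore $\Sq^4$ is nonzero on the generator of $H^j(Z)\cong\Z/2$.

Let $u$ generate $H^1(\RP^\infty)$, and let $U$ be the Thom class of $j\gamma$. Since $z^*U=u^j\ne0$, the class $g^*U$ generates $H^j(Z)$. On the other hand, the total square is $\Sq(u^iU)=(1+u)^{i+j}u^iU$. Both $\binom j4$ and $\binom{j+2}2$ are odd for $j\equiv5\pmod8$, so
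\[
\Sq^4U=u^4U=\Sq^2(u^2U).
\]
As $g^*(u^2U)\in H^{j+2}(Z)=0$, we get $\Sq^4g^*U=0$. This contradiction proves the claim.

\medskip\noindent\textbf{Step 3. The manifold is essential.}
Suppose that a map $H$ as in Definition~\ref{def:essential} has no zero. Extend it to $M\times\R^m$ by $(y,0)$. The maps
\[
(1-\theta)(y,0)+\theta H(t,y),\qquad0\le\theta\le1,
\]
are odd and equal $(y,0)$ outside a compact set. Since $|H|$ is bounded away from zero, the odd maps $H/(1-\theta)$ tend uniformly to infinity as $\theta\to1$. Divide by the involution and compactify each fibre by one point. The two homotopies then deform the fibrewise inclusion of $m\lambda$ into $m\lambda\oplus j\lambda$ to the constant map at infinity, keeping infinity fixed.

Choose a bundle $\xi$ over $\overline M$ such that $\xi\oplus m\lambda$ is trivial, say of rank $l$. Taking the fibrewise product with the identity of $\xi$ shows that the inclusion
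\[
\Sigma^l\overline M_+=\Th(\xi\oplus m\lambda)\longrightarrow\Th(\xi\oplus m\lambda\oplus j\lambda)=\Sigma^l\Th(j\lambda)
\]
is null-homotopic. This inclusion is the $l$-fold suspension of the zero section $\overline M_+\to\Th(j\lambda)$. Since $\lambda=f^*\gamma$, the map $z\circ f$ factors through that zero section, so it is stably trivial. By \eqref{eq:factor}, so is $z\circ\alpha$. This contradicts Step 2.
\end{proof}

\subsection{Placing the manifold in the space of images}
Put $n=aP$. The eigenspaces $V_+$ and $V_-$ of $\tau$ on $\X_a$, for the eigenvalues $1$ and $-1$, both have dimension $n$.

\begin{lemma}\label{lem:embed}
Let $M$ be a closed smooth manifold of dimension $q<n$ with a smooth free involution, and let $m\ge1$. Suppose that either
\begin{enumerate}
\item[(i)] $m\le2(n-q)$, or
\item[(ii)] $m\le n$ and the tangent bundle of $\overline M$ is stably trivial.
\end{enumerate}
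Then there is an injective map $e:M\times I^m\to K$ with $e(-t,-y)=\tau e(t,y)$, whose image is disjoint from all its translates other than those by $\id$ and $\tau$.
\end{lemma}

\begin{proof}
Let $Y=(\X_a\setminus V_+)/\tau\cong\R^{n+1}\times\RP^{n-1}$. Since $q\le n-1$, the double cover $M\to\overline M$ is pulled back from $\X_a\setminus V_+\to Y$ by some map $\overline M\to Y$. Since $\dim Y=2n\ge2q+1$, Whitney's theorem lets us take this map to be a smooth embedding. Its normal bundle $\mathcal N$ has rank $2n-q$. The splitting $\X_a=V_+\oplus V_-$ gives
\[
T\overline M\oplus\mathcal N\cong\R^n\oplus n\lambda.
\]

We use two standard facts about real vector bundles over a complex of dimension $q$ \cite[Chapter 9]{Husemoller}. A bundle of rank $r\ge q$ has a trivial summand of rank $r-q$. Stably isomorphic bundles of the same rank $r>q$ are isomorphic. In case (i), the first fact shows that $\mathcal N\otimes\lambda$ has a trivial summand of rank $m$. In case (ii), the second shows that $\mathcal N\cong\R^{n-q}\oplus n\lambda$. In either case $\mathcal N$ contains $m\lambda$.

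A tubular neighbourhood now embeds $(M\times I^m)/\pm$ in $Y$. Passing to double covers gives an injective map $e_0:M\times I^m\to\X_a$ with $e_0(-t,-y)=\tau e_0(t,y)$. Choose $x_0$ in the interior of $K$ such that $[x_0]_p=[x_0]_{p'}$ exactly when $p-p'\in\{0,(h,0,\dots,0)\}$. Then $x_0$ is fixed by $\id$ and $\tau$ and by no other translation. For small $\theta>0$, the map $e=x_0+\theta e_0$ has all the required properties.
\end{proof}

\subsection{Sharpness of the channel number requirement}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]\leavevmode

\medskip\noindent\textbf{Step 1. The inputs.}
Under \eqref{eq:A}, take
\[
m=\min\{2a,b\}P,\qquad j=n-\lceil m/2\rceil,\qquad M=S^j.
\]
Under \eqref{eq:B}, take $m=\min\{a,b\}P$, $j=q-3$, and the manifold $M$ of Proposition~\ref{prop:mahowald}. In both cases $M$ is $j$-essential, $1\le m\le bP$, and Lemma~\ref{lem:embed} provides a map $e:M\times I^m\to K$. Since $W$ is an integer, the hypothesis gives in both cases
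\begin{equation}\label{eq:W}
W\le m+j.
\end{equation}
The map $e$ is injective and the involution is free, so $\tau e(t,y)\ne e(t,y)$. Thus $\delta\circ e$ has no zero on $M\times I^m$.

\medskip\noindent\textbf{Step 2. The target.}
For $y\in\R^m$ define $\iota(y)\in\X_b$ as follows. Put $y$ in the first $m$ of the $bP$ entries of the rows $0,\dots,h-1$. Put $-y$ in the corresponding entries of the rows $h,\dots,2h-1$, and put zeros elsewhere. Then $\tau\iota(y)=\iota(-y)$ and $\delta(\iota(y))=(2y,0)$. Set
\[
F(\T_p\,e(t,y))=\T_p\,\iota(y),\qquad p\in\Gamma,\quad(t,y)\in M\times I^m.
\]
By the properties of $e$, this defines a continuous equivariant mapping on a compact invariant subset of $K$. Extend it equivariantly to $\X_a$ with entries in $[-1,1]$. Then $\|F\|_K=1$.

\medskip\noindent\textbf{Step 3. The contradiction.}
Suppose that $\Phi\in\net_{C,k}$ and $\|\Phi-F\|_K<1$. Let $E=M\times\partial I^m$. For $(t,y)\in E$, the image $\iota(y)$ has a pair of entries $1$ and $-1$ that are exchanged by $\tau$. These entries keep their signs along the segment from $\iota(y)$ to $\Phi(e(t,y))$, so $\delta$ does not vanish on that segment. Hence $\delta\circ\Phi\circ e$ is nowhere zero on $E$ and equivalent to the map $(t,y)\mapsto y$. By Proposition~\ref{prop:sweep}, the restriction of $\delta\circ e$ to $E$ is equivalent to that map as well.

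So there are an orthogonal matrix $O$ and a homotopy of odd maps $g_\theta:E\to\R^W\setminus\{0\}$ with $g_0=O(\delta\circ e,0)$ and $g_1(t,y)=(y,0)$. Write $\rho=\max_i|y_i|$ and define
\[
H(t,y)=\begin{cases}O\big(\delta(e(t,2y)),0\big),&\rho\le\frac12,\\[2pt]
g_{2\rho-1}(t,y/\rho),&\frac12\le\rho\le1.\end{cases}
\]
This is a nowhere zero odd map $M\times I^m\to\R^W$ that equals $(y,0)$ on $E$. By \eqref{eq:W} we may regard it as a map to $\R^{m+j}$. This is impossible, because $M$ is $j$-essential.
\end{proof}

\section{Conclusion}

We have shown that uniform approximation of shift-equivariant mappings from $a$ channels to $b\le a$ channels requires exactly $a+b$ channels. At that width, ReLU layers with kernels of size 2 are enough. Below it, no choice of continuous activation, inner width or depth helps. The obstruction is a homotopy class that every patchwise layer preserves. It can be placed in an arbitrarily small set of images, which explains why approximation in $L^p$ does not detect it.

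Several questions remain. For $a<b\le2a+1$ our bounds leave a gap of one or two channels. The lower bound $a+b$ is proved on infinitely many grids, including $224\times224$ for colour images. For $b=1$, condition \eqref{eq:A} gives it on every grid with a sufficiently long even side, but for general $b\le a$ we do not know whether it holds on all large grids. Finally, our argument needs an image-valued output. It leaves open whether networks with one number per pixel, followed by pooling, can uniformly approximate all shift-invariant scalar functions.

\end{document}
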